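\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{kl}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TF}{\mathtt{TF}}
\DeclareMathOperator{\tr}{tr}

\title{Mean and Variance Suffice: Full Bayesian Prediction\\ from In-Context Uncertainty Quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer trained to predict the mean and the variance of the next label can at best match two moments of the posterior predictive distribution, which may be far from Gaussian. We ask how much of Bayesian inference is lost in this way. For linear regression with Gaussian covariates, we prove that the Kullback--Leibler divergences between the posterior predictive and its two-moment Gaussian approximation, summed over \emph{all} prompt lengths, are at most $\log(1+\mathrm{SNR})$. This holds for every prior in every dimension, extends to an unknown noise level, and is tight up to a constant factor. The best earlier bound that we know of requires a product prior and grows polynomially with the dimension. As a consequence, the excess mean--variance risk of any model on sequences of length $T$ equals its average divergence from the full Bayesian predictor, up to $\log(1+\mathrm{SNR})/T$. We also show that the optimal mean--variance predictor recovers from task shift at a dimension-free cost. For a class of independent non-Gaussian covariates the worst-case total divergence in dimension $d$ is $\Theta(\log d)$, and for nonlinear tasks it can be $\Omega(d)$. The main tool is an exact identity which shows that a non-Gaussian prediction forces the posterior uncertainty to fall.
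\end{abstract}

\section{Introduction}

In-context learning (ICL) is often explained as Bayesian inference: pretraining supplies a prior over tasks, and the prompt turns it into a posterior \citep{xie,muller}. On the regression problems used to test this explanation \citep{garg}, models are usually asked only for a point prediction. \citet{liu} also asked for its uncertainty. They trained Transformers to output a mean and a variance, and observed that both come close to their Bayes-optimal values in distribution. They also cautioned against reading a near-optimal risk as evidence of Bayesian inference.

There is a basic obstacle to such a reading, and it is present even if training is perfect. A Bayesian predicts with a whole distribution. For a finite pool of tasks this is a mixture with one component per task, and for an unknown noise level it can have heavy tails. The mean--variance objective rewards only two of its moments. We show that for linear tasks this obstacle costs a bounded number of nats over the entire infinite sequence, whatever the prior and the dimension.

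The paper makes three contributions.

\smallskip
- We bound the total divergence between the full Bayesian predictor and the optimal mean--variance predictor by $\log(1+\mathrm{SNR})$, where SNR is the signal-to-noise ratio (Theorem \ref{thm:main}). Thus a near-optimal mean--variance risk certifies the whole predictive distribution (Corollary \ref{cor:trained}). Moreover, sequences generated from the optimal means and variances encode the $d$-dimensional posterior, with an error that does not depend on $d$ (Corollary \ref{cor:posterior}).

\smallskip
- We study the three kinds of shift considered by \citet{liu}. Under task shift, the optimal mean--variance predictor for the training prior tracks the full Bayesian predictor for the test prior (Theorem \ref{thm:task}). Under covariates shift, the bound persists for every Gaussian covariance, while independent non-Gaussian coordinates cost a factor of order $\log d$ (Theorem \ref{thm:cov}). At every prompt length, $k$ more examples compensate for the restriction to two moments, up to an error proportional to $2^{-k}$ (Corollary \ref{cor:window}).

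\smallskip
- We show that the conclusion fails for general nonlinear tasks. For single-index tasks, a dimension-free bound holds when the Gaussian approximation is applied to the index (Proposition \ref{prop:nonlinear}).

\smallskip
Further literature, including the origins of the tools we use, is discussed in Appendix \ref{app:related}.

\section{Problem Setup}
\label{sec:setup}

A task is a pair $\theta=(w,\sigma)\in\R^d\times(0,\infty)$ drawn from a prior $\pi$. It generates the sequence
\[
y_t=w^\top x_t+\sigma\epsilon_t,\qquad x_t\sim\cN(0,I_d),\quad \epsilon_t\sim\cN(0,1),\qquad t=1,2,\dots,
\]
where $\theta$ and all the $x_t$ and $\epsilon_t$ are independent. The only assumption on the prior is
\begin{equation}
\E\big[\|w\|^2+\sigma^2+\sigma^{-2}\big]<\infty .
\label{eq:moments}
\end{equation}
In particular, $\pi$ may be discrete, and $\sigma$ and the coordinates of $w$ may be dependent in any way.

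Write $D_t=(x_1,y_1,\dots,x_{t-1},y_{t-1})$ for the examples and $H_t=(D_t,x_t)$ for the prompt. Let $\pi_t$ be the posterior of $\theta$ given $D_t$, so that $\pi_1=\pi$. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $w$ under $\pi_t$. The conditional mean and variance of $y_t$ given $H_t$ are
\[
y_t^*=\mu_t^\top x_t,\qquad \sigma_t^{*2}=x_t^\top\Sigma_tx_t+\E[\sigma^2\mid D_t].
\]
Averaging the variance over the query $x_t$ gives the \emph{total uncertainty}
\[
v_t=\tr\Sigma_t+\E[\sigma^2\mid D_t].
\]

\begin{definition}[Predictors and their gaps]
The \emph{full Bayesian predictor} $p_t$ is the conditional density of $y_t$ given $H_t$. The \emph{optimal mean--variance predictor} is $q_t^*=\cN(y_t^*,\sigma_t^{*2})$. Its version with a query-independent variance is $\bar q_t=\cN(y_t^*,v_t)$. Their gaps are
\[
\Delta_t=\E\,\KL(p_t\|q_t^*),\qquad \bar\Delta_t=\E\,\KL(p_t\|\bar q_t).
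\]
\end{definition}

A model $\TF$ is any measurable map from prompts to pairs $(\hat y,\hat\sigma)$, for example a trained Transformer. It defines the prediction $\hat q_t=\cN(\hat y(H_t),\hat\sigma^2(H_t))$. As in \citet{liu}, its risk on sequences of length $T$ is
\[
R(\TF)=\frac1T\sum_{t=1}^T\E\,\ell\big(\TF(H_t),y_t\big),\qquad
\ell\big((\hat y,\hat\sigma),y\big)=\log\hat\sigma+\frac{(y-\hat y)^2}{2\hat\sigma^2}.
\]
The $t$-th term is minimized by $(y_t^*,\sigma_t^*)$. We write $R_t^*$ for this minimum and $R^*=\frac1T\sum_{t\le T}R_t^*$. Our bounds are expressed through
\begin{equation}
\Lambda=\log v_1-\E\log\sigma^2 .
\label{eq:Lambda}
\end{equation}
For a fixed noise level, $\Lambda=\log(1+\mathrm{SNR})$ with $\mathrm{SNR}=\tr\Sigma_1/\sigma^2$. For the task distribution in the experiments of \citet{liu}, $\Lambda\approx2.2$. Throughout, $\TV(p,q)=\sup_A|p(A)-q(A)|$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

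\subsection{Motivation for the total gap}

The sum $\sum_t\Delta_t$ is the log-loss that a model gives up by having a mean--variance output. No increase in data or model size can recover it. A natural yardstick is the mutual information $I(\theta;D_{T+1})$, which is the log-loss that the full Bayesian predictor pays for not knowing the task. This can be of order $d\log T$ for a smooth prior and $\log N$ for a pool of $N$ tasks.

One might expect the two costs to be comparable. Bernstein--von Mises theorems give Gaussian posteriors only for smooth priors and $t\gg d$, and for other priors the posterior can stay multimodal for as long as anything remains to be learned. We will see that the first cost stays bounded however large the second one is.

\section{Bayesian Prediction when In-Distribution}
\label{sec:ID}

We first relate the risk to the full Bayesian predictor. On the scale of $\ell$, that predictor has risk $B_t=-\E\log p_t(y_t)-\frac12\log(2\pi)$ at time $t$.

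\begin{proposition}[Risk decomposition]
\label{prop:decomp}
Every model satisfies $\E\,\ell(\TF(H_t),y_t)=B_t+\E\,\KL(p_t\|\hat q_t)$. Moreover,
\[
R_t^*-B_t=\Delta_t\le\bar\Delta_t=\tfrac12+\tfrac12\E\log v_t-B_t=\tfrac12\E\log(v_t/\sigma^2)-I(\theta;y_t\mid H_t).
\]
\end{proposition}

Our main result bounds the gap at each step by the fall in log-uncertainty at that step.

\begin{theorem}
\label{thm:main}
For every dimension $d$, every prior satisfying \eqref{eq:moments} and every $t\ge1$, almost surely
\begin{equation}
\E\big[\KL(p_t\|\bar q_t)\mid D_t\big]\le\log v_t-\E[\log v_{t+1}\mid D_t].
\label{eq:onestep}
\end{equation}
Consequently,
\begin{equation}
\sum_{t=1}^\infty\Delta_t\le\sum_{t=1}^\infty\bar\Delta_t\le\Lambda .
\label{eq:total}
\end{equation}
Inequality \eqref{eq:onestep} becomes false if its right side is multiplied by a constant less than one. There are priors with arbitrarily large $\Lambda$ and $\sum_t\Delta_t\ge\frac34\Lambda-O(1)$. With a fixed noise level, there are such priors with $\sum_t\Delta_t\ge\frac12\Lambda-O(1)$.
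\end{theorem}

\textbf{Proof sketch.} Condition on $D_t$. Let $Y=(y_t-y_t^*)/\sqrt{v_t}$ be the standardized residual, and let $Z$ be its normal score, that is, $\Phi^{-1}$ of its conditional distribution function given $x_t$. Put $J=\partial Z/\partial Y$. By a change of variables, the left side of \eqref{eq:onestep} is $\E\log J$. The gradient of a predictive quantile with respect to $x_t$ is the \emph{updated} posterior mean $\mu_{t+1}$. Therefore Gaussian integration by parts in $(x_t,\epsilon_t)$ produces the \emph{updated} uncertainty, and gives the exact identity
\[
\E\Big[\frac{v_{t+1}}{v_t}\,J\Big]=\E[YZ].
\]
The right side is at most one, so Jensen's inequality gives \eqref{eq:onestep}. The sum then telescopes. Appendix \ref{app:main} has the full proof.

\begin{corollary}[What the excess risk certifies]
\label{cor:trained}
For every model and every $T$,
\[
R(\TF)-R^*\le\frac1T\sum_{t=1}^T\E\,\KL(p_t\|\hat q_t)\le R(\TF)-R^*+\frac{\Lambda}{T}.
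\]
\end{corollary}

By Pinsker's inequality, half of the right side bounds the average of $\E\,\TV^2(p_t,\hat q_t)$. A model with small excess risk therefore gives nearly correct probabilities to all events at once, conditionally on a typical prompt. This includes the coverage of its prediction intervals at all levels. The statement needs $T\gg\Lambda$ and no relation between $T$ and $d$.

Since \eqref{eq:total} has an infinite horizon, it also controls inference about the task. Starting from $D_t$, generate an infinite continuation by drawing $x_s\sim\cN(0,I_d)$ and then $y_s\sim q_s^*$ for $s=t,t+1,\dots$, appending each pair to the prompt. Set
\begin{equation}
\tilde w=\lim_{n\to\infty}\frac1n\sum_{s\le n}y_sx_s,\qquad
\tilde\sigma^2=\lim_{n\to\infty}\frac1n\sum_{s\le n}y_s^2-\|\tilde w\|^2 .
\label{eq:readout}
\end{equation}
Let $\tilde\pi_t$ be the law of $(\tilde w,\tilde\sigma)$, with one extra point for the event that these limits do not define a task.

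\begin{corollary}[The posterior from two moments]
\label{cor:posterior}
Almost surely, $\KL(\pi_t\|\tilde\pi_t)\le\log v_t-\E[\log\sigma^2\mid D_t]$.
\end{corollary}

For a fixed noise level, this bound is at most $\tr\Sigma_t/\sigma^2$, the ratio of epistemic to aleatoric uncertainty.

\medskip
\textbf{Comparison with previous results.} The closest result comes from compressed sensing. A central step in the proof of the replica formula by \citet[Theorem 2]{reevespfister} is that a new measurement is nearly Gaussian given the earlier ones. They assume a fixed noise level and that $\sqrt d\,w$ has i.i.d.\ coordinates with bounded fourth moment. In our notation, their theorem implies $\sum_{t\le\delta d}\bar\Delta_t\le Cd^{1-r}$ for a universal $r\in(0,1)$, where $C$ depends on $\delta$ and on the moment bound. Theorem \ref{thm:main} replaces this by an explicit constant, for all priors and an infinite horizon. Their theorem also controls the fluctuations of $v_t$, which need not be small for a general prior.

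The one-step estimate behind their result is the conditional central limit theorem of \citet[Theorem 10]{reeves}. It involves the spread of the norm and the overlap of two independent samples, and is polynomial in the SNR. For $w\sim\cN(0,I_d/d)$ and $\sigma=1$ it gives $\bar\Delta_1=O(d^{-1/4})$, whereas \eqref{eq:onestep} gives the correct order $1/d$.

In the ICL literature, \citet{liu} study convergence to the optimal mean--variance predictor, and \citet{jeon} and \citet{ye} analyze predictors that output a full distribution. Corollary \ref{cor:trained} connects the two. Any bound on $R(\TF)-R^*$, however it is obtained, becomes a bound on the divergence from full Bayesian prediction.

\medskip
\textbf{Extension to nonlinear tasks.} \citet{liu} name nonlinear functions as a direction for future work. For these, the choice of output distribution matters. In part (a) below, $q_t^*$ is still the Gaussian with the mean and variance of $p_t$.

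\begin{proposition}
\label{prop:nonlinear}
Let $x_t\sim\cN(0,I_d)$.
\begin{enumerate}
\item[(a)] There is a prior on functions $f:\R^d\to[-1,1]$ such that, for $y_t=f(x_t)+\epsilon_t$, we have $\sum_t\Delta_t\ge cd-3$ with a universal $c>0$.
\item[(b)] Let $w$ have any prior on the unit sphere, and let $y_t\sim P(\cdot\mid w^\top x_t)$ for a fixed kernel $P$. Suppose that $\beta=\E[\psi(y_1)\,w^\top x_1]\ne0$ for some $\psi$ with $|\psi|\le1$. Let $g(z)=\int\varphi(y)P(dy\mid z)$ for a test function $\varphi$ with $\E|\varphi(y_1)|<\infty$, and suppose that $g$ is $C^4$ with derivatives of polynomial growth. With $\xi\sim\cN(0,1)$ and $G=\max_{j=2,3,4}\E\,g^{(j)}(\xi)^2$,
\[
\sum_{t=1}^\infty\E\Big(\E[\varphi(y_t)\mid H_t]-\E_\xi\,g\big(\mu_t^\top x_t+\sqrt{\tr\Sigma_t}\,\xi\big)\Big)^2\le\frac{30\,G}{\beta^2}.
\]
\end{enumerate}
\end{proposition}

Part (b) covers, for instance, the class probabilities in logistic regression. It says that a mean and a variance for the index $w^\top x_t$ suffice, again for every prior and dimension.

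\section{Bayesian Prediction under Distribution Shifts}
\label{sec:OOD}

We return to linear tasks and vary, in turn, the task distribution, the covariates and the prompt length.

\subsection{Task shift}

\citet{liu} observe numerically that the optimal mean--variance predictor corrects a wrong prior as examples accumulate. For the full Bayesian predictor this follows from the chain rule for relative entropy. That argument does not apply to moments, since a tiny posterior weight on a distant task can change the variance by a large factor. The following theorem gives the corresponding guarantee.

\begin{theorem}
\label{thm:task}
Let the test task be drawn from $\pi'$, where $\rho=\KL(\pi'\|\pi)<\infty$. Let $\E'$ denote the resulting expectation and $p_t'$ the full Bayesian predictor for $\pi'$. With $q_t^*$ and $v_1$ computed from the training prior $\pi$,
\[
\sum_{t=1}^\infty\E'\,\TV^2(p_t',q_t^*)\le145\,\rho+72\,\E'\log(v_1/\sigma^2).
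\]
The linear dependence on $\rho$ cannot be improved.
\end{theorem}

The theorem applies to all three noise shifts of \citet{liu}. Total variation cannot be replaced here by relative entropy. To see this, let $w=0$, let $\pi$ put mass $\delta$ on $\sigma^2=1/\delta$ and the rest on $\sigma^2=1$, and let $\pi'$ be the point mass at the first task. Then $\rho=\log(1/\delta)$ and $1\le v_1\le2$, so $\KL(p_1'\|q_1^*)$ is already of order $1/\delta$.

\subsection{Covariates shift}

As functions of the prompt, $p_t$ and $q_t^*$ do not depend on the law of the covariates. Suppose that each sequence draws a covariance matrix $\Gamma$, independently of the task, and then has $x_t\sim\cN(0,\Gamma)$. Conditioning on $\Gamma$, applying Theorem \ref{thm:main} to $\Gamma^{1/2}w$ and using Jensen's inequality, we get
\[
\sum_{t=1}^\infty\Delta_t\le\log\big(\E\sigma^2+\tr(\Sigma_1\E\Gamma)\big)-\E\log\sigma^2 .
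\]
This covers the meta-training distribution and the four shifted test distributions of \citet{liu}.

Changing the shape of the covariates has a different effect. A random variable $X$ with mean zero and variance one has \emph{Stein kernel} $\tau$ if
\begin{equation}
\E[Xg(X)]=\E[\tau(X)g'(X)]
\label{eq:kernel}
\end{equation}
for all bounded $C^1$ functions $g$ with bounded derivative. The standard Gaussian has $\tau\equiv1$, and the uniform law on $[-\sqrt3,\sqrt3]$ has $\tau(x)=(3-x^2)/2$.

\begin{theorem}
\label{thm:cov}
Let the coordinates of $x_t$ be independent copies of $X$, where $X$ has mean zero, variance one and a Stein kernel with $0\le\tau\le\kappa$.
\begin{enumerate}
\item[(a)] For every prior with $\sigma\ge1$ and $\sigma^2+\|w\|^2\le K$ almost surely,
\[
\sum_{t=1}^\infty\Delta_t\le\sum_{t=1}^\infty\bar\Delta_t\le C_\kappa K^2\log(2d),
\]
where $C_\kappa$ depends only on $\kappa$.
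\item[(b)] If $X$ is not Gaussian, then for every $d$ some such prior with $K=2$ has $\sum_t\Delta_t\ge c\log d-2$, where $c>0$ depends only on the law of $X$.
\end{enumerate}
\end{theorem}

Within this class, the Gaussian is therefore the only law with a dimension-free total gap. For the others, the average gap is still small as soon as $T\gg\log d$.

\subsection{Prompt length and context window}

By \eqref{eq:total}, at most $\Lambda/\varepsilon$ prompt lengths have $\Delta_t>\varepsilon$. A model with a context window of $S$ examples, however, uses the same length at every time $t>S$, and that length might be exceptional. Its window has the law of $H_{S+1}$. The best risk at such a time is thus $R_{S+1}^*$ with a mean--variance output and $B_{S+1}$ with an unrestricted output. The next bound holds for every window.

\begin{corollary}
\label{cor:window}
For all integers $S,k\ge0$, we have $R^*_{S+1+k}\le B_{S+1}+2^{-k}\Lambda$.
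\end{corollary}

So about $\log_2(\Lambda/\varepsilon)$ more examples in the window make a mean--variance output as good as any predictive distribution with the original window, up to an error $\varepsilon$.

\section{Conclusion and Limitations}

For linear regression with Gaussian covariates, the optimal mean and variance reproduce full Bayesian prediction up to $\Lambda$ nats in total, for every prior and every dimension. Hence a small excess risk under the objective of \citet{liu} implies that the model's predictive distributions are close to the Bayesian ones in distribution.

Our results concern predictions. They do not show that training reaches a small excess risk, and they say nothing about the mechanism inside a network. Corollary \ref{cor:posterior} and Theorem \ref{thm:task} describe the optimal predictor, and a trained Transformer can deviate from it under shift. The bounds for linear tasks assume Gaussian noise. Theorem \ref{thm:cov}(a) excludes discrete covariates and depends polynomially on $K$. Finally, we have only located the best constant in \eqref{eq:total} within $[3/4,1]$.

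\appendix

\section{Related Works}
\label{app:related}

\paragraph{Bayesian Behavior of In-Context Learning.} \citet{muller} train Transformers with a flexible output distribution to approximate the posterior predictive, and \citet{kang} construct Transformers that approximate such distributions. \citet{falck} test language models for the martingale property of Bayesian predictions. The idea of recovering a posterior by generating the rest of the sequence, which we use in Corollary \ref{cor:posterior}, is the predictive resampling of \citet{fong}. For its use with sequence models and related methods, see \citet{ye}, \citet{fortini} and \citet{aswadi}. Our contribution is a bound on the error caused by resampling from two moments only. The merging of full Bayesian predictions under different priors goes back to \citet{blackwell}.

\paragraph{Gaussian Approximation of Random Projections.} \citet{sudakov} and \citet{diaconis} showed that most projections of a high-dimensional distribution are nearly Gaussian, provided that its norm concentrates and independent samples are nearly orthogonal. Conditioning on observations weakens correlations, as in the pinning lemma of \citet{montanari} and the decompositions of \citet{eldan}. \citet{reevespfister} combine arguments of these two kinds. Theorem \ref{thm:main} bounds the divergence directly, without establishing either geometric condition. Proposition \ref{prop:nonlinear}(b) is closer to a pinning argument. For i.i.d.\ priors in the proportional limit, the Gaussian form of the index appears in the optimal errors computed by \citet{barbier}.

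\paragraph{Tools.} That the gradient of a quantile is a conditional expectation is known in risk management \citep{gourieroux}. Computing entropy through the monotone map to a Gaussian is also standard \citep{talagrand,rioul}. \citet{ledoux} bound relative entropy by a Stein discrepancy together with Fisher information. The identity $\E[J\tilde v/v]=\E[YZ]$ of Lemma \ref{lem:stein}, and its use in a telescoping sum, are new as far as we know. Lemma \ref{lem:l4} uses the soft thresholding of \citet{donoho}. Lemma \ref{lem:cover} is the soft-covering argument of \citet{wyner}, in the relative entropy form of \citet{hou}.

\section{Proofs of the Results in the Main Paper}

The lemmas used here are stated and proved in Appendix \ref{app:lemmas}. Standard facts are collected in Appendix \ref{app:tech}.

\subsection{Proof of Proposition \ref{prop:decomp}}

The first claim follows from $\ell(\TF(H_t),y_t)=-\log\hat q_t(y_t)-\frac12\log(2\pi)$. Applied to $q_t^*$, it gives $R_t^*=B_t+\Delta_t$. The risk of $\bar q_t$ is $\frac12+\frac12\E\log v_t$, because $\E[(y_t-y_t^*)^2\mid D_t]=v_t$. This risk equals $B_t+\bar\Delta_t$ and is at least $R_t^*$. Finally, given $(\theta,H_t)$, the label is Gaussian with variance $\sigma^2$. Hence $B_t=\frac12+\E\log\sigma+I(\theta;y_t\mid H_t)$. These quantities are finite by \eqref{eq:moments} and the bounds $\E[\log\sigma^2\mid D_t]\le\log v_t\le v_t$. The proof uses only that $x_t$ has mean zero and identity covariance. \qed

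\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\emph{Upper bounds.} Almost surely, $\pi_t$ satisfies \eqref{eq:moments}. Also, $(x_t,\epsilon_t)$ is independent of $(\theta,D_t)$. We may therefore apply Lemma \ref{lem:stein} conditionally on $D_t$, with prior $\pi_t$. Since $\tau\equiv1$, we have $v=v_t$ and $\tilde v=v_{t+1}$ there, and \eqref{eq:klstep} is exactly \eqref{eq:onestep}. Taking expectations and summing gives
\[
\sum_{t=1}^T\bar\Delta_t\le\log v_1-\E\log v_{T+1}\le\log v_1-\E\log\sigma^2 .
\]
Letting $T\to\infty$ proves \eqref{eq:total}.

\emph{Lower bounds.} Let $w=0$, and let $\sigma$ be uniform on $\{1,\varepsilon\}$ with $L=\log(1/\varepsilon)\to\infty$. Then $q_t^*=\bar q_t$, $\E\log\sigma^2=-L$ and $I(\theta;y_t\mid H_t)\le\log2$. By Proposition \ref{prop:decomp},
\[
\Delta_t=\tfrac12(L+\E\log v_t)+O(1).
\]
As $v_1\in[\frac12,1]$, we get $\Lambda=L+O(1)$ and $\Delta_1=L/2+O(1)$. Next,
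\[
v_2\ge\alpha:=\mathbb P(\sigma=1\mid y_1)=\frac{\phi(y_1)}{\phi(y_1)+\phi(y_1/\varepsilon)/\varepsilon}\ge\frac\varepsilon2 .
\]
Splitting according to the value of $\sigma$,
\[
\E\log v_2\ge\tfrac12\log(\varepsilon/2)+\E[\alpha\log\alpha]\ge-L/2-O(1).
\]
So the right side of \eqref{eq:onestep} at $t=1$ is at most $L/2+O(1)$, which shows that its constant is optimal. Also $\Delta_2\ge L/4-O(1)$, and hence $\Delta_1+\Delta_2\ge\frac34\Lambda-O(1)$.

For a fixed noise level, take $d=1$, $\sigma=\varepsilon$ and $w$ uniform on $\{\pm1\}$. Then $\Delta_1\ge\frac12\E\log(1+x_1^2/\varepsilon^2)-\log2=\frac12\Lambda-O(1)$. \qed

\subsection{Proofs of Corollaries \ref{cor:trained}, \ref{cor:posterior} and \ref{cor:window}}

By Proposition \ref{prop:decomp}, the middle expression in Corollary \ref{cor:trained} equals $R(\TF)-R^*+\frac1T\sum_{t\le T}\Delta_t$. The corollary follows from \eqref{eq:total}.

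For Corollary \ref{cor:posterior}, fix $D_t$. Let $\mathsf P$ be the true conditional law of the continuation and $\mathsf Q$ the law of the generated one. The chain rule and \eqref{eq:total}, applied to the prior $\pi_t$, give
\[
\KL(\mathsf P\|\mathsf Q)=\sum_{s\ge t}\E[\KL(p_s\|q_s^*)\mid D_t]\le\log v_t-\E[\log\sigma^2\mid D_t].
\]
Under $\mathsf P$, the law of large numbers shows that \eqref{eq:readout} returns $\theta$, whose law is $\pi_t$. The data processing inequality completes the proof.

For Corollary \ref{cor:window}, put $\bar R_t=\frac12+\frac12\E\log v_t$. The expectation of \eqref{eq:onestep} reads $\bar R_t-B_t\le2(\bar R_t-\bar R_{t+1})$, that is,
\[
\bar R_{t+1}\le\tfrac12(\bar R_t+B_t).
\]
The sequence $B_t$ is nonincreasing, since the examples are exchangeable and conditioning reduces entropy. Hence $\bar R_{t+1}-B_{S+1}\le\frac12(\bar R_t-B_{S+1})$ for $t\ge S+1$. Iterating gives $R^*_{S+1+k}\le\bar R_{S+1+k}\le B_{S+1}+2^{-k}\bar\Delta_{S+1}$, and $\bar\Delta_{S+1}\le\Lambda$. \qed

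\subsection{Proof of Proposition \ref{prop:nonlinear}}

(a) The $2^d-1$ functions $f_A(x)=\prod_{j\in A}\operatorname{sign}(x_j)$, for nonempty $A\subseteq\{1,\dots,d\}$, are pairwise independent uniform signs. Apply Lemma \ref{lem:cover}.

(b) \emph{Step 1: the error is controlled by $\Sigma_t$.} Condition on $D_t$ and drop the index $t$. Note that $\tr\Sigma=1-\|\mu\|^2$. For $a$ in the unit ball, define $g_a(x)=\E_\xi\,g(a^\top x+\sqrt{1-\|a\|^2}\,\xi)$. The error to be bounded is $\mathcal E=\E_x(\E_wg_w(x)-g_\mu(x))^2$.

Let $\hat g_n$ be the coefficients of $g$ in the orthonormal Hermite basis, and let $k(s)=\sum_n\hat g_n^2s^n$. Mehler's formula gives $\E_x[g_ag_b]=k(a^\top b)$. On $[-1,1]$ we have $|k^{(j)}|\le k^{(j)}(1)=\E\,g^{(j)}(\xi)^2\le G$ for $j=2,3,4$. Let $u,u'$ be independent copies of $w-\mu$, and set
\[
f(s,s')=\E\,k\big((\mu+su)^\top(\mu+s'u')\big),\qquad s,s'\in[0,1].
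\]
Since $\E u=0$, both $\partial_sf(0,s')$ and $\partial_{s'}f(s,0)$ vanish identically. Taylor's formula in each variable gives
\[
\mathcal E=f(1,1)-f(1,0)-f(0,1)+f(0,0)=\int_0^1\!\!\int_0^1(1-s)(1-s')\,\partial_s^2\partial_{s'}^2f\,ds\,ds' .
\]
Write $c=u^\top u'$ and $M=(\mu^\top u+s'c)(\mu^\top u'+sc)$. Then
\[
\partial_s^2\partial_{s'}^2f=\E\big[k^{(4)}M^2+4k^{(3)}Mc+2k^{(2)}c^2\big].
\]
As $\|u\|,\|u'\|\le2$ and $\|\mu\|\le1$, we have $|M|\le|(\mu^\top u)(\mu^\top u')|+8|c|$. Also $\E c^2=\|\Sigma\|_F^2$ and $\E[(\mu^\top u)^2(\mu^\top u')^2]=(\mu^\top\Sigma\mu)^2\le\|\Sigma\|_F^2$. So $\E M^2\le81\|\Sigma\|_F^2$, and
\[
\mathcal E\le\tfrac14(81+36+2)\,G\|\Sigma\|_F^2\le30\,G\|\Sigma\|_F^2 .
\]

\emph{Step 2: summation.} Let $m=\mu_{t+1}-\mu_t$. Since $\E[\psi(y)x\mid w]=\beta w$,
\[
\E[\psi(y)\,m\,x^\top]=\E[\psi(y)(w-\mu)x^\top]=\beta\Sigma .
\]
Bessel's inequality for the orthonormal coordinates of $x$, applied to each $\psi(y)m_i$, gives $\beta^2\|\Sigma\|_F^2\le\E\|m\|^2$. Finally, $\sum_t\E\|\mu_{t+1}-\mu_t\|^2\le1$, because $\mu_t$ is a martingale in the unit ball. \qed

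\subsection{Proof of Theorem \ref{thm:task}}

Let $\delta_t=\E[\TV^2(p_t,q_t^*)\mid D_t]$. Lemma \ref{lem:tv}, applied to $\pi_t$, gives
\[
\E[\sqrt{v_{t+1}}\mid D_t]\le\sqrt{v_t}\,(1-\delta_t/72)\le\sqrt{v_t}\,e^{-\delta_t/72}.
\]
Thus $\sqrt{v_{T+1}/v_1}\,\exp(\sum_{t\le T}\delta_t/72)$ is a nonnegative supermartingale under the training law, with initial value one. By \eqref{eq:readout}, $\theta$ is almost surely a function of the infinite sequence. L\'evy's martingale convergence theorem then gives $v_T\to\sigma^2$ almost surely. By Fatou's lemma,
\[
\E\exp\Big(\frac1{72}\sum_{t=1}^\infty\delta_t-\frac12\log\frac{v_1}{\sigma^2}\Big)\le1 .
\]

The test and training joint laws of the task and the sequence have relative entropy $\rho$. Lemma \ref{lem:info}(iii) shows first that $\E'|\log\sigma^2|\le\rho+\log\E[\sigma^2+\sigma^{-2}]<\infty$, and then that
\[
\E'\sum_t\delta_t\le72\rho+36\,\E'\log(v_1/\sigma^2).
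\]
Under both laws, $x_t$ is standard Gaussian and independent of $D_t$. Hence $\E'\delta_t=\E'\,\TV^2(p_t,q_t^*)$. The chain rule and data processing give $\sum_t\E'\KL(p_t'\|p_t)\le\rho$. The claimed bound follows from the triangle and Pinsker inequalities, in the form
\[
\TV^2(p_t',q_t^*)\le\KL(p_t'\|p_t)+2\,\TV^2(p_t,q_t^*).
\]

For the last assertion, let $\sigma=1$, let $\pi$ be uniform on the $d$ coordinate vectors, and let $\pi'$ be the point mass at one of them. Then $\rho=\log d$ and $\log(v_1/\sigma^2)\le\log2$. With $\nu=\cN(0,2)$, the number $c=\E'\,\TV^2(p_t',\nu)$ is a positive universal constant, and
\[
c/3\le\E'\,\TV^2(p_t',q_t^*)+\E'\,\TV^2(q_t^*,p_t)+\E'\,\TV^2(p_t,\nu).
\]
By symmetry, $\E'$ may be replaced by $\E$ in the last two terms. Theorem \ref{thm:main}, Lemma \ref{lem:cover} and Pinsker's inequality show that these terms sum to at most one over $t\le T=\lfloor\frac12\log_2d\rfloor$. So the first terms sum to at least $cT/3-1$, which is linear in $\rho$. \qed

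\subsection{Proof of Theorem \ref{thm:cov}}

(a) Condition on $D_t$ and use the notation of Appendix \ref{app:stein} for the prior $\pi_t$. Here $1\le v\le K$, $\tilde v\ge1$ and $\|m\|^2\le4K$. By Lemma \ref{lem:kernel}, $\E\tau(X)=1$. Hence $\kappa\ge1$, $|\tau-1|\le\kappa$ and $\operatorname{Var}\tau(X)\le\kappa$. We have
\[
\log\frac v{\tilde v}\le\frac v{\tilde v}-1=\frac{v-\tilde v}{v}+\frac{(v-\tilde v)^2}{v\tilde v}\le\frac{v-\tilde v}{v}+(v-\tilde v)^2 .
\]
Since $x$ and $u$ are independent, $\E[v-\tilde v]=\E\sum_j\tau(x_j)m_j^2$, which lies in $[0,\kappa\E\|m\|^2]$. Moreover,
\[
\tilde v-v=(v_+-v)+\E\Big[\sum_j(\tau(x_j)-1)u_j^2\;\Big|\;x,r\Big]-\sum_j(\tau(x_j)-1)m_j^2 .
\]
By Jensen's inequality and the independence of the coordinates of $x$, the middle term has second moment at most $\kappa\E\|u\|_4^4$. The square of the last term is at most $4\kappa^2K\|m\|^2$. Using \eqref{eq:klstep} and averaging over $D_t$, we obtain, with $a_t=\E\|\mu_{t+1}-\mu_t\|^2$,
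\[
\bar\Delta_t\le(\kappa+12\kappa^2K)\,a_t+3\,\E(v_{t+1}-v_t)^2+3\kappa\,\E\|w-\mu_t\|_4^4 .
\]
Now $\sum_ta_t\le K$. By \eqref{eq:drop},
\[
\E(v_{t+1}-v_t)^2=\E[v_{t+1}^2-v_t^2]+2\,\E[v_t(v_t-v_{t+1})]\le\E[v_{t+1}^2-v_t^2]+2Ka_t,
\]
and these terms sum to at most $3K^2$. Lemma \ref{lem:l4} bounds the remaining sum.

(b) Apply Lemma \ref{lem:cover} to the $d$ coordinate functions $f_i(x)=x_i$. \qed

\section{Proofs of Lemmas}
\label{app:lemmas}

\subsection{A Stein identity for the normal score}
\label{app:stein}

Consider one example $(x,y)$, with the task drawn from a prior satisfying \eqref{eq:moments}. In this subsection, $x_j$ denotes the $j$-th coordinate of $x$. The coordinates are independent, with mean zero, variance one and a Stein kernel $0\le\tau\le\kappa$. We drop the time index from $\mu,\Sigma,v,p,q^*,\bar q$, and define
\[
u=w-\mu,\qquad r=y-\mu^\top x=u^\top x+\sigma\epsilon,\qquad m=\E[u\mid x,r],
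\]
\[
v_+=\E\big[\sigma^2+\|u-m\|^2\mid x,r\big],\qquad
\tilde v=\E\Big[\sigma^2+\sum_j\tau(x_j)(u_j-m_j)^2\;\Big|\;x,r\Big].
\]
Thus $m$ is the change in the posterior mean and $v_+$ is the updated total uncertainty. For Gaussian covariates, $\tilde v=v_+$. The law of total variance gives
\begin{equation}
\E v_+=v-\E\|m\|^2 .
\label{eq:drop}
\end{equation}
The conditional distribution function of $r$ given $x$ is $F(x,s)=\E_\theta\,\Phi((s-u^\top x)/\sigma)$. Set
\[
Y=\frac r{\sqrt v},\qquad Z=\Phi^{-1}(F(x,r)),\qquad J=\frac{\sqrt v\;\partial_sF(x,r)}{\phi(Z)} .
\]
Then $\E Y^2=1$, and $Z$ is standard Gaussian conditionally on $x$. Since $p(y)=\partial_sF(x,r)$ and $\bar q(y)=\phi(Y)/\sqrt v$,
\begin{equation}
\frac{p(y)}{\bar q(y)}=J\exp\Big(\frac{Y^2-Z^2}2\Big).
\label{eq:ratio}
\end{equation}

\begin{lemma}
\label{lem:stein}
We have
\begin{equation}
\E[J\tilde v/v]=\E[1/J]=\E[YZ]\le1,
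\label{eq:stein}
\end{equation}
and
\begin{equation}
\E\,\KL(p\|\bar q)\le\log v-\E\log\tilde v .
\label{eq:klstep}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\E[(1+\|u\|)/\sigma]<\infty$. So $F$ is $C^1$ on $\R^{d+1}$ with bounded gradient, and $\partial_sF>0$. Differentiating under the expectation and using Bayes' formula,
\begin{equation}
\nabla_xF(x,s)=-\E_\theta\Big[\frac u\sigma\,\phi\Big(\frac{s-u^\top x}\sigma\Big)\Big]=-m(x,s)\,\partial_sF(x,s),
\label{eq:transport}
\end{equation}
where $m(x,s)=\E[u\mid x,r=s]$.

Let $h_n(z)=\int_0^z\min\{1,(n-|s|)_+\}\,ds$. This function is bounded and $C^1$, its derivative has compact support and increases to one as $n\to\infty$, and $|h_n(z)|\le|z|$. Hence $\Psi=h_n\circ\Phi^{-1}\circ F$ is bounded and $C^1$ with bounded gradient. By \eqref{eq:transport}, $\nabla_x\Psi=-m\,\partial_s\Psi$.

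Condition on $\theta$, and regard $\Psi(x,r)=\Psi(x,u^\top x+\sigma\epsilon)$ as a function of $(x,\epsilon)$. Its derivative in $x_j$ is $(u_j-m_j)\partial_s\Psi$, and its derivative in $\epsilon$ is $\sigma\partial_s\Psi$. Applying \eqref{eq:kernel} to each $x_j$, and Gaussian integration by parts to $\epsilon$, we get
\[
\E[r\,\Psi(x,r)\mid\theta]=\E\Big[\Big(\sigma^2+\sum_j\tau(x_j)\,u_j(u_j-m_j)\Big)\partial_s\Psi(x,r)\;\Big|\;\theta\Big].
\]
Both $\partial_s\Psi$ and $m\,\partial_s\Psi$ are bounded, so every term is integrable over $\theta$. Take expectations, and then condition on $(x,r)$. The factor in parentheses has conditional expectation $\tilde v$, and $\partial_s\Psi(x,r)=h_n'(Z)J/\sqrt v$. Therefore
\[
\E[Yh_n(Z)]=\E[h_n'(Z)\,J\tilde v/v].
\]
Let $n\to\infty$, using dominated convergence on the left and monotone convergence on the right. This gives $\E[YZ]=\E[J\tilde v/v]$. The Cauchy--Schwarz inequality gives $\E[YZ]\le1$.

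For fixed $x$, we have $Y=Q(Z)$ for an increasing $C^1$ function $Q$ with $Q'(Z)=1/J$. By Tonelli's theorem, $\E[Q'(Z)\mid x]=\E[Z(Q(Z)-Q(0))\mid x]=\E[YZ\mid x]$. This completes the proof of \eqref{eq:stein}.

The variable $\log J$ is integrable, since $\log J\le\mathrm{const}+Z^2/2$ and $\E[1/J]\le1$. So is $\log\tilde v$, since $\E\tilde v<\infty$ and $\E[1/\tilde v]\le\E\sigma^{-2}$. By \eqref{eq:ratio} and $\E Y^2=\E Z^2$, we have $\E\,\KL(p\|\bar q)=\E\log J$. Jensen's inequality and \eqref{eq:stein} give $\E\log J+\E\log(\tilde v/v)\le0$, which is \eqref{eq:klstep}.
\end{proof}

\subsection{A one-step bound in total variation}

\begin{lemma}
\label{lem:tv}
For Gaussian covariates, $\E\,\TV^2(p,q^*)\le72\,\eta$, where $\eta=1-\E\sqrt{v_+/v}$.
\end{lemma}

\begin{proof}
Put $V=v_+/v$ and
\[
U_1=1-\sqrt V,\qquad U_2=\sqrt{VJ}-J^{-1/2},\qquad U_3=Y-Z .
\]
By \eqref{eq:drop}, $\E V\le1$, so $\E U_1^2\le2\eta$. By \eqref{eq:stein}, $\E U_2^2=2\E[YZ]-2\E\sqrt V$. Also $\E U_3^2=2-2\E[YZ]$. Hence $\E[U_1^2+U_2^2+U_3^2]\le4\eta$.

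We first compare $p$ with $\bar q$. By \eqref{eq:ratio}, $\bar q(y)/p(y)=J^{-1}e^{-ZU_3}e^{-U_3^2/2}$. If $J\ge1$, then $1-1/J=U_1+U_2/\sqrt J\le|U_1|+|U_2|$. Using $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, and $1-e^{-s^2/2}\le|s|$, we get
\[
\TV(p,\bar q)=\E\big[(1-\bar q(y)/p(y))_+\mid x\big]\le\E\big[|U_1|+|U_2|+|ZU_3|+|U_3|\;\big|\;x\big].
\]
Write $\|\cdot\|_x$ for the conditional $L^2$ norm given $x$. As $\|Z\|_x=1$, the right side is at most $\|U_1\|_x+\|U_2\|_x+2\|U_3\|_x$. By the Cauchy--Schwarz inequality, $\E\,\TV^2(p,\bar q)\le6\cdot4\eta=24\eta$.

We next compare $\bar q$ with $q^*$. Two Gaussian densities with the same mean and standard deviations $s_1\le s_2$ both dominate $s_1/s_2$ times the first density. Their total variation distance is thus at most $1-s_1/s_2$. It follows that $\TV(\bar q,q^*)\le|\sigma^{*2}/v-1|$, and so
\[
\E\,\TV^2(\bar q,q^*)\le\operatorname{Var}(x^\top\Sigma x)/v^2=2\|\Sigma\|_F^2/v^2 .
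\]
Gaussian moment computations give
\[
\E[r\,m^\top\Sigma x]=\E[r\,u^\top\Sigma x]=\|\Sigma\|_F^2,\qquad
\E[r^2\|\Sigma x\|^2]=v\|\Sigma\|_F^2+2\E\|\Sigma u\|^2\le3v\|\Sigma\|_F^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:drop}, $\|\Sigma\|_F^2\le3v\,\E\|m\|^2=3v^2(1-\E V)$. Since $\E V\ge(1-\eta)^2\ge1-2\eta$, we obtain $\E\,\TV^2(\bar q,q^*)\le12\eta$. The triangle inequality now gives $\E\,\TV^2(p,q^*)\le2(24+12)\eta$.
\end{proof}

\subsection{The posterior error in the $\ell_4$ norm}

\begin{lemma}
\label{lem:l4}
Under the assumptions of Theorem \ref{thm:cov}(a), $\sum_t\E\|w-\mu_t\|_4^4\le C_\kappa K^2\log(2d)$.
\end{lemma}

\begin{proof}
Let $L=\log(2d)$ and $n=t-1$. Each term with $n<L$ is at most $16K^2$, so it remains to treat $n\ge L$. For any estimator $\hat w$ based on $D_t$, Jensen's inequality gives $\E\|\mu_t-\hat w\|_4^4\le\E\|w-\hat w\|_4^4$. Hence $\E\|w-\mu_t\|_4^4\le16\,\E\|w-\hat w\|_4^4$.

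Condition on $\theta$, and write $\frac1n\sum_{s\le n}y_sx_s=w+\zeta$. By Lemmas \ref{lem:kernel} and \ref{lem:bernstein}, each $\zeta_j$ is an average of $n$ independent centered variables whose sub-exponential norms are $O_\kappa(\sqrt K)$. Take $k=4+L$, so that $k/n\le7L/n\le7$. Lemma \ref{lem:bernstein} gives $(\E|\zeta_j|^k)^{1/k}\le\lambda/e$, where $\lambda^2=b/n$ and $b=C_\kappa'KL$. Therefore
\[
\E(|\zeta_j|-\lambda)_+^4\le\lambda^{4-k}\,\E|\zeta_j|^k\le\lambda^4e^{-k}\le\lambda^4/d .
\]

Let $\hat w_j=\operatorname{sign}(w_j+\zeta_j)(|w_j+\zeta_j|-\lambda)_+$. If $|\zeta_j|\le\lambda$, then $|\hat w_j-w_j|\le\min\{|w_j|,2\lambda\}$. Soft thresholding is $1$-Lipschitz, so in general the error exceeds this bound by at most $(|\zeta_j|-\lambda)_+$. Thus
\[
\E\big[\|\hat w-w\|_4^4\mid\theta\big]\le8\sum_j\min\{w_j^2,4b/n\}^2+8b^2/n^2 .
\]
For $a\ge0$ we have $\sum_{n\ge1}\min\{a,4b/n\}^2\le\int_0^\infty\min\{a,4b/s\}^2ds=8ab$. Also $\sum_{n\ge L}n^{-2}\le2/L$. The sum over $n\ge L$ is therefore at most $64Kb+16b^2/L=O_\kappa(K^2L)$.
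\end{proof}

\subsection{Pools of pairwise independent tasks}

\begin{lemma}
\label{lem:cover}
Let $y_t=f(x_t)+\epsilon_t$ with i.i.d.\ covariates, where $f$ is uniform on $\{f_1,\dots,f_N\}$. Suppose that $f_1(x),\dots,f_N(x)$ are pairwise independent and identically distributed, with mean zero and variance one. Let $\nu$ be the density of $f_1(x)+\epsilon$, let $\gamma$ be its total variation distance from the set of Gaussian laws, and let $T=\lfloor\frac12\log_2N\rfloor$. Then
\[
\sum_{t\le T}\E\,\KL(p_t\|\nu)\le1\qquad\text{and}\qquad\sum_{t\le T}\Delta_t\ge\gamma^2T-1 .
\]
Moreover, $\gamma>0$ unless $f_1(x)$ is Gaussian.
\end{lemma}

\begin{proof}
Let $W_j=\prod_{t\le T}\phi(y_t-f_j(x_t))/\nu(y_t)$. The first sum equals $\E\log(\frac1N\sum_jW_j)$. Condition on the true index $i$ and on $(f_i(x_t),\epsilon_t)_{t\le T}$. By pairwise independence, each $W_j$ with $j\ne i$ has conditional mean one. Jensen's inequality, $\log(1+s)\le\sqrt s$ and $\phi\le(2\pi)^{-1/2}$ then bound the sum by
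\[
\E\log(1+W_i/N)\le N^{-1/2}\,\E\sqrt{W_i}\le N^{-1/2}\Big((2\pi)^{-1/4}\int\sqrt\nu\Big)^T .
\]
By the Cauchy--Schwarz inequality, $(\int\sqrt\nu)^2\le\int(2+y^2)\nu\cdot\int(2+y^2)^{-1}=2\sqrt2\,\pi$. The quantity in parentheses is thus less than $2$, and the bound is at most $2^T/\sqrt N\le1$.

The second claim follows by summing the expectation of
\[
\gamma^2\le2\,\TV^2(\nu,p_t)+2\,\TV^2(p_t,q_t^*)\le\KL(p_t\|\nu)+\KL(p_t\|q_t^*).
\]
Finally, if $\gamma=0$, then $\nu$ is a limit of Gaussian laws and so is Gaussian. Dividing its characteristic function by that of $\epsilon$ shows that $f_1(x)$ is Gaussian.
\end{proof}

\section{Technical Lemmas}
\label{app:tech}

\begin{lemma}[See \citealp{pw}]
\label{lem:info}
Let $P$ and $Q$ be probability measures.
\begin{enumerate}
\item[(i)] (Pinsker) $2\,\TV^2(P,Q)\le\KL(P\|Q)$.
\item[(ii)] (Data processing and chain rule) Applying the same Markov kernel to $P$ and $Q$ does not increase $\KL(P\|Q)$. For laws of finite or infinite sequences of Euclidean vectors, $\KL(P\|Q)$ is the sum of the $P$-expected divergences between the successive conditional laws.
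\item[(iii)] (Donsker--Varadhan) $\E_P[g]\le\KL(P\|Q)+\log\E_Q[e^g]$ whenever the left side is defined.
\end{enumerate}
\end{lemma}

\begin{lemma}[See \citealp{vershynin}, Chapter 2]
\label{lem:bernstein}
Let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and sub-exponential norms, and let $C$ denote a universal constant. Then $\|XY-\E XY\|_{\psi_1}\le C\|X\|_{\psi_2}\|Y\|_{\psi_2}$. For independent centered $X_1,\dots,X_n$, we have $\|\sum_iX_i\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2$. Moreover, integrating Bernstein's inequality gives, for $k\ge1$,
\[
\Big(\E\Big|\frac1n\sum_iX_i\Big|^k\Big)^{1/k}\le C\max_i\|X_i\|_{\psi_1}\Big(\sqrt{k/n}+k/n\Big).
\]
\end{lemma}

\begin{lemma}
\label{lem:kernel}
If $X$ has mean zero, variance one and a Stein kernel $0\le\tau\le\kappa$, then $\E\tau(X)=1$ and $\|X\|_{\psi_2}\le C\sqrt\kappa$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:kernel} to $g=h_n^{2k-1}$, with $h_n$ as in the proof of Lemma \ref{lem:stein}. Monotone convergence gives $\E X^{2k}=(2k-1)\,\E[\tau(X)X^{2k-2}]$ for every integer $k\ge1$. The case $k=1$ is the first claim. By induction, $\E X^{2k}\le\kappa^k(2k-1)!!$, which implies the second.
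\end{proof}

\end{document}
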